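# Optimal sampling of the $M/G/\infty$ queue for estimation of the service time distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of an $M/G/\infty$ queue may be inspected $n$ times, at instants chosen by the statistician. We ask how accurately the service time distribution can then be estimated at a point near which it is $\beta$-Hölder. No regular grid gives a rate better than $n^{-\beta/(2\beta+1)}$. We show that the minimax rate over all designs running forward in time is $n^{-\beta/(\beta+1)}$ for $\beta<1$ and $n^{-1/2}\log n$ for $\beta\ge1$. In the second case we also find the exact asymptotic constant. If the statistician may go back in time, the rate becomes parametric under a mild condition at the origin. For the Gaussian process with the same covariance, the rate is $n^{-1/2}\log n$ in all these cases.

## 1 Introduction

In the $M/G/\infty$ queue, customers arrive according to a Poisson process of rate $\lambda$ and stay for independent times with distribution $G$. Often they cannot be followed individually and can only be counted. In the steady state, the count $X(t)$ has covariance function
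$$R(t)=\lambda\int_{|t|}^\infty[1-G(x)]\,dx, \tag{1}$$
so $G$ can be recovered from $R'$.

Estimation of $G$ from unmatched arrival and departure epochs was studied by Brown (1970), Blanghaps, Nov and Weiss (2013) and Goldenshluger (2018). The covariance of the counts was used by Pickands and Stine (1997) and Bingham and Pitts (1999).

The work closest to ours is Goldenshluger (2015), where $X$ is observed on a grid of mesh $\delta$ in $[0,T]$. For $\beta$-Hölder $G$, the estimator proposed there has risk $O(T^{-\beta/(2\beta+2)})$ when $\delta\lesssim T^{-1/(2\beta+2)}$. In terms of the number $n=T/\delta$ of observations, this is at best $n^{-\beta/(2\beta+3)}$. Since the likelihood of the queue is not explicit, the lower bound in that paper is proved for a Gaussian model. Sauri and Veraart (2022) also use a regular grid, in the wider setting of trawl processes. Their estimator has stochastic error of order $(n\delta)^{-1/2}$ and bias of order $\delta$, which gives $n^{-1/3}$.

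When each count is costly, one need not use a regular grid. *If we may look at the queue $n$ times, when should we look, and what accuracy is possible?* Parker et al. (2015) studied the choice of measurement times in parametric Markovian queues. To our knowledge, the nonparametric question has not been considered. We obtain the following minimax rates.

| | looks ordered in time | looks in any order |
|---|---|---|
| queue, $\beta<1$ | $n^{-\beta/(\beta+1)}$ | $n^{-1/2}$ |
| queue, $\beta\ge1$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| Gaussian process with covariance (1) | $n^{-1/2}\log n$ | $n^{-1/2}\log n$ |

The two parametric entries assume a Hölder bound on $G$ at the origin. This assumption does not affect the other entries.

Our main result, Theorem 2, gives the exact constant for ordered looks when $\beta\ge1$. For example, over distributions that are $L$-Lipschitz near the point of interest, the minimax risk is
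$$(1+o(1))\,\frac{\sqrt{1+L/\lambda}}{2\pi}\,\frac{\log n}{\sqrt n}.$$

Our estimators borrow two ideas from simulation: the telescoping sum of multilevel Monte Carlo (Heinrich 2001, Giles 2008) and the random choice of level (Rhee and Glynn 2015). A logarithm also appears in the borderline case of Giles's complexity bound. We show that here no sequential procedure can remove it. The proof applies to the queue itself and does not need its likelihood.

Section 2 states the problem, and Section 3 collects properties of the increments of $X$. Section 4 treats ordered looks, Section 5 looks in any order, and Section 6 the Gaussian model. Section 7 contains the proofs.

## 2 Problem formulation

Represent a customer by the pair $(\tau,y)$ of arrival and departure epochs. These pairs form a Poisson process $N$ with intensity $\nu(d\tau,dy)=\lambda\,d\tau\,G(dy-\tau)$, and $X(t)=N\{\tau\le t<y\}$. The rate $\lambda$ is fixed and known. We estimate $G(x_0)$ for a given $x_0>0$.

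**Definition 1.** Let $\beta,L>0$, $0<d<x_0$, $I=[x_0-d,x_0+d]$ and $k=\lceil\beta\rceil-1$. The class $\mathscr H$ consists of the distributions on $(0,\infty)$ with finite mean that are $k$ times differentiable on $I$ and satisfy
$$|G^{(k)}(x)-G^{(k)}(x')|\le L|x-x'|^{\beta-k},\qquad x,x'\in I.$$

Constants $c,C$ never depend on $n$ or on $G\in\mathscr H$. If $\beta>1$, the densities $g=G'$ are uniformly bounded and equicontinuous on $I$, by the interpolation inequalities for derivatives. Hence, with $\alpha=\min(\beta,1)$,
$$G(x_0+t)-G(x_0-t)\le Ct^\alpha,\qquad t>0,\ G\in\mathscr H. \tag{2}$$

**Definition 2.** A *design* consists of an arbitrary finite horizon $T$ and times $t_1,\dots,t_n\in[0,T]$. Each $t_k$ is a measurable function of $X(t_1),\dots,X(t_{k-1})$ and an independent random seed. The design is *sequential* if $t_1\le\dots\le t_n$. It is *fixed* if the times are deterministic, and a *regular grid* if $t_k=k\delta$ for some $\delta>0$.

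An estimator $\hat G$ is a measurable function of the seed and the observations. The minimax risk is
$$\mathcal R_n^{\rm all}[\mathscr H]=\inf\,\sup_{G\in\mathscr H}\big[\mathrm E_G|\hat G-G(x_0)|^2\big]^{1/2},$$
where the infimum is over all designs and estimators. Restricting the designs defines $\mathcal R_n^{\rm seq}\le\mathcal R_n^{\rm fix}\le\mathcal R_n^{\rm grid}$.

## 3 Increments of the queue-length process

For $V=(s,t]$ write $\xi(V)=X(t)-X(s)$. For a number $z$ put $z^\sharp=z(z+1)/2$. Since $1^\sharp=1$ and $0^\sharp=(-1)^\sharp=0$, the variable $\xi(V)^\sharp$ detects an arrival in a short interval and ignores a departure.

**Proposition 1.** *(i) Let $V$ lie to the left of $V'$, and put $\xi=\xi(V)$, $\eta=-\xi(V')$, $m=\nu(V\times V')$. Then*
$$\mathrm E\,\xi\eta=\mathrm E\,\xi^\sharp\eta=m,\qquad \operatorname{cov}(\xi^\sharp,\eta^\sharp)=m+m^2/2.$$

*(ii) Let $V_1,\dots,V_p$ be disjoint intervals listed from left to right, and put $\xi_i=\xi(V_i)$. Then*
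$$\operatorname{var}\sum_{i\le j}c_{ij}\xi_i\xi_j\le32\lambda^2\sum_{i\le j}c_{ij}^2|V_i||V_j|+2\sum_{i<j}c_{ij}^2\,\nu(V_i\times V_j)+8\lambda\sum_ic_{ii}^2|V_i|.$$
*For a stationary Gaussian process with covariance (1), the first term alone is an upper bound.*

The next statement provides nearly independent replications without any condition on the tail of $G$.

**Proposition 2.** *Let $\Theta>S>0$, and let $s_1,\dots,s_n$ be independent, with $s_i$ uniform on $[2i\Theta,(2i+1)\Theta]$. The joint law of the processes $\{X(s_i+t)-X(s_i),\,0\le t\le S\}$, $i\le n$, is within total variation distance $\lambda n^2S^2/\Theta$ of the law of $n$ independent copies.*

We take $S=2x_0$ and $\Theta=n^4$. For estimators with values in $[0,1]$, treating the copies as independent then changes the mean squared error by $O(n^{-2})$.

## 4 Estimation of service time distribution

As a baseline, we record what a regular grid cannot achieve, however its mesh is chosen.

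**Proposition 3.** $\mathcal R_n^{\rm grid}[\mathscr H]\ge c\,n^{-\beta/(2\beta+1)}$.

### 4.1 Estimator construction

For $j\ge0$ let $\delta_j=2^{-j}$, and let $[a_j,a_j+\delta_j)$ be the dyadic interval containing $x_0$. Put
$$Q_j=\frac{\lambda}{\delta_j}\int_{a_j}^{a_j+\delta_j}[1-G(x)]\,dx=\frac{R(a_j)-R(a_j+\delta_j)}{\delta_j}.$$
Let $\xi_{j,1},\xi_{j,2},\dots$ be consecutive increments of $X$ on a grid of mesh $\delta_j$. Then $-\mathrm E\,\xi_{j,i}\xi_{j,i+l}$ is the second difference of $R$ at $l\delta_j$.

Set $l_0=a_0$ and $l_j=1+a_{j-1}/\delta_j$ for $j\ge1$. Let $e_j=1$ if $a_j=a_{j-1}$, and $e_j=-1$ otherwise. Then
$$Q_0=\mathrm E\Big[\tfrac12\xi_{0,i}^2+\sum_{l=1}^{l_0}\xi_{0,i}\xi_{0,i+l}\Big],\qquad Q_j-Q_{j-1}=-\frac{e_j}{2\delta_j}\,\mathrm E\,\xi_{j,i}\xi_{j,i+l_j}. \tag{3}$$
Thus each Haar coefficient of $G$ is proportional to a single autocovariance of increments.

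Our design consists of $J+1$ grids placed one after another. Grid $j$ has $n_j+l_j$ cells of length $\delta_j$. Replace each expectation in (3) by the average over $i=1,\dots,n_j$, and add the results to obtain $\hat Q_J$. The estimator is $\hat G=1-\hat Q_J/\lambda$, with the following parameters.

- If $\beta\ge1$, take $2^J\asymp n^{1/2}$ and $n_j=\lfloor n/(2J+2)\rfloor$.
- If $\beta<1$, take $2^J\asymp n^{1/(\beta+1)}$ and $n_j=\lfloor cn2^{-(J-j)(1-\beta)/2}\rfloor$, with $c$ such that $\sum n_j\le n/2$.

Since $\sum(l_j+1)\le C2^J=o(n)$, at most $n$ looks are used when $n$ is large.

### 4.2 Bounds on the minimax risk

**Theorem 1.** *Let $\varphi_n=n^{-\beta/(\beta+1)}$ for $\beta<1$ and $\varphi_n=n^{-1/2}\log n$ for $\beta\ge1$. For all large $n$,*
$$c\varphi_n\le\mathcal R_n^{\rm seq}[\mathscr H]\le\mathcal R_n^{\rm fix}[\mathscr H]\le C\varphi_n,$$
*and the estimator of Section 4.1 attains the upper bound. For every $K>0$, the same holds for the class $\{G\in\mathscr H:\int x^2dG\le K\}$ of Goldenshluger (2015).*

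**Remark 1.**

(i) For $\beta\ge1$ the procedure does not depend on $\beta$, $L$ or $d$, and its horizon is $O(n/\log n)$.

(ii) Suppose also that $G(t)\le Ct^\alpha$ for all $t>0$. The same looks and the same proof, with $x_0=0$, give an estimator $\hat\lambda$ of $\lambda$ with risk $O(\varphi_n)$. Substituting $\hat\lambda$ and truncating to $[0,1]$ preserves the rate when $\lambda$ is unknown.

### 4.3 Exact asymptotics

Put $v(G)=1+G'(x_0)/\lambda$ if $\beta>1$, and $v(G)=1+L/\lambda$ if $\beta=1$.

**Theorem 2.** *Let $\beta\ge1$. With the infimum taken over all sequential designs and estimators,*
$$\lim_{n\to\infty}\ \frac{\sqrt n}{\log n}\ \inf\,\sup_{G\in\mathscr H}\Big[\frac{\mathrm E_G|\hat G-G(x_0)|^2}{v(G)}\Big]^{1/2}=\frac1{2\pi\beta}.$$

**Remark 2.**

(i) The optimal procedure makes short bursts of looks, with a spacing whose logarithm is uniformly distributed. If a burst catches an arrival, the queue is inspected again about $x_0$ later. Almost all looks are spent on catching arrivals.

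(ii) The factor $1/(2\beta)$ comes from the range of spacings, which extends down to $n^{-1/(2\beta)}$. The factor $\pi$ is the norm of convolution with $1/t$ on $L_2(\mathbb R)$.

(iii) The exact lower bound uses distributions with arbitrarily large mean. For fixed designs, or under a moment restriction, we determine the order of the risk but not its constant.

## 5 Estimation from a recording

Suppose the system has been filmed, and the cost lies in counting the customers in a frame. Frames can then be examined in any order. Let $\mathscr H^\circ$ be the set of $G\in\mathscr H$ such that $G(t)\le Lt^\alpha$ for $t\le x_0-d$.

**Theorem 3.** *For every $\beta>0$, $\ \mathcal R_n^{\rm all}[\mathscr H^\circ]\asymp n^{-1/2}$, whereas $\mathcal R_n^{\rm seq}[\mathscr H^\circ]\asymp\varphi_n$.*

The gain comes from bisection. Locating an arrival to within $\delta$ takes about $1/\delta$ looks in real time, but only about $\log(1/\delta)$ looks in a recording.

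## 6 Estimation in the Gaussian model

Now let $X$ be the stationary Gaussian process with mean $R(0)$ and covariance (1), that is, the heavy-traffic approximation of the queue. Denote its minimax risks by $\widetilde{\mathcal R}_n$.

**Theorem 4.** *For every $\beta>0$, $\ \widetilde{\mathcal R}_n^{\rm all}[\mathscr H]\asymp\widetilde{\mathcal R}_n^{\rm fix}[\mathscr H]\asymp n^{-1/2}\log n$. The same holds for $\mathscr H^\circ$.*

Thus, at a fixed arrival rate, the approximation can mislead in either direction. The queue is harder than the Gaussian model in real time when $\beta<1$, and easier when a recording is available.

## 7 Proofs

### 7.1 Proof of Propositions 1 and 2

Both marginals of $\nu$ equal $\lambda$ times Lebesgue measure. Also $\xi(V)=\int f_V\,dN$, where $f_V(\tau,y)=\mathbf 1(\tau\in V)-\mathbf 1(y\in V)$.

*Proposition 1(i).* Let $Z=N(V\times V')-m$. The variables $Z$, $\xi-Z$ and $\eta-Z$ are centred. They are independent because they count disjoint sets of customers. Given $Z$, the variables $\xi$ and $\eta$ are therefore independent with mean $Z$, and the conditional means of $\xi^\sharp$ and $\eta^\sharp$ equal $Z^\sharp$ up to additive constants.

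From $\mathrm EZ^2=\mathrm EZ^3=m$ and $\mathrm EZ^4=m+3m^2$ we get $\operatorname{cov}(Z^\sharp,Z)=m$ and $\operatorname{var}Z^\sharp=m+m^2/2$. The claim follows.

*Proposition 1(ii).* Let $q$ be the symmetric matrix of the quadratic form, $\Sigma$ the covariance matrix of $(\xi_i)$, and $f_i=f_{V_i}$. Joint cumulants of Poisson integrals are the $\nu$-integrals of the products of the integrands. Hence the variance equals
$$2\operatorname{tr}(q\Sigma q\Sigma)+\int\Big(\sum_{i\le j}c_{ij}f_if_j\Big)^2d\nu.$$
The second term is absent in the Gaussian case.

Since $\int[u(\tau)-u(y)]^2d\nu\le4\lambda\int u^2$ for every $u$, we have $\Sigma\le4\lambda\operatorname{diag}(|V_i|)$. This bounds the trace. The function in the second term equals
$$\sum_ic_{ii}f_i^2-\sum_{i<j}c_{ij}\mathbf 1_{V_i\times V_j}.$$
At most two of the $f_i$ are nonzero at any point, and $\int f_i^2d\nu\le2\lambda|V_i|$. This gives the remaining terms. ∎

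*Proposition 2.* Let $E_i$ be the set of pairs $(\tau,y)$ with an epoch in $[s_i,s_i+S]$. The $i$th process is determined by $N$ on $E_i$. When computing it, replace $N$ on $E_i\cap\bigcup_{j<i}E_j$ by a fresh independent copy. The resulting processes are independent and have the required law.

They differ from the original processes with probability at most $2\sum_{j<i}\mathrm E\,\nu(E_i\cap E_j)$. A customer arriving in window $j$ departs in window $i$ with probability at most $S/\Theta$. So each term of the sum is at most $\lambda S^2/\Theta$. ∎

### 7.2 Proof of the upper bound in Theorem 1

By (3), $\mathrm E\hat Q_J=Q_J$. By (2), the bias of $\hat G$ is at most $C\delta_J^\alpha$.

Let $j\ge1$. A customer who arrives in cell $i$ of grid $j$ and departs in cell $i+l_j$ has service time within $2\delta_j$ of $x_0$. The mean number of such customers is thus at most $C\delta_j^{1+\alpha}$. Applying Proposition 1(ii) to all the grids at once gives
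$$\operatorname{var}\hat G\le C\sum_{j=0}^J\frac{1+\delta_j^{\alpha-1}}{n_j}. \tag{4}$$
For $\beta\ge1$ this is $O(J^2/n)$, and the bias is $O(n^{-1/2})$. For $\beta<1$ it is $O(2^{J(1-\beta)}/n)=O(\varphi_n^2)$, and the bias is $O(\varphi_n)$. ∎

### 7.3 Proofs of the lower bounds for ordered looks

#### 7.3.1 Auxiliary results

We use the van Trees inequality (Gill and Levit 1995) in the following form. Suppose that $G_\theta(x_0)=G_0(x_0)+\theta u$ for $|\theta|\le\theta_*$. Let $F$ be a bounded estimator such that
$$\tfrac{d}{d\theta}\mathrm E_\theta F=\mathrm E_\theta FS,\qquad \mathrm E_\theta S=0,\qquad \mathrm E_\theta S^2\le\mathcal I$$
for some random variable $S=S_\theta$. Then
$$\sup_\theta\mathrm E_\theta|F-G_\theta(x_0)|^2\ge\frac{u^2}{\mathcal I+\pi^2/\theta_*^2}. \tag{5}$$
Indeed, take the prior $\pi_0(\theta)=\theta_*^{-1}\cos^2(\pi\theta/(2\theta_*))$. Integration by parts shows that $(F-G_\theta(x_0))(S+\pi_0'/\pi_0)$ has mean $u$, and the Cauchy–Schwarz inequality gives (5).

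We also use the Mecke formula (Last and Penrose 2017, Theorem 4.1). For a Poisson process $N$ with intensity $\nu$, it states that
$$\mathrm E\sum_{z\in N}f(z,N)=\int\mathrm Ef(z,N+z)\,\nu(dz),$$
where $N+z$ denotes $N$ with the point $z$ added.

The key lemma bounds the information carried by each look.

**Lemma 1.** *Let $w\le d/2$ and $I_w=[x_0-2w,x_0+2w]$. Let $U$ be smooth and supported in $[x_0-w/2,x_0+w/2]$, with $\int U=0$. Suppose the Fourier transform of $h=U'$ satisfies $|\widehat h|\le B$.*

*Let $G^0$ be a sub-distribution function on $(0,\infty)$ with mass $p\le1$ and finite mean. Suppose that $G^0+\theta U$ has a density $g_\theta\ge b>0$ on $I_w$ for $|\theta|\le\theta_*$. For $M>x_0+d$ put*
$$G_{\theta,M}=G^0+\theta U+(1-p)\mathbf 1_{[M,\infty)}.$$
*Then every sequential design and estimator satisfy*
$$\sup_{\theta,M}\mathrm E_{G_{\theta,M}}|\hat G-G_{\theta,M}(x_0)|^2\ge U(x_0)^2\Big[\frac{nB^2}{(1-p)^2+b/\lambda}+\frac{\pi^2}{\theta_*^2}\Big]^{-1}.$$

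**Proof.** We may assume $0\le\hat G\le1$. Put $t_0=-(x_0+d)$, $T'=T+x_0+d$ and $\lambda_0=\lambda(1-p)$.

$1^0$. *Reduction.* Call the customers coming from the added atom at $M$ long, and the others ordinary. In this proof $N$ denotes the ordinary customers arriving in $(t_0,T]$. Earlier ordinary customers affect $X$ on $[0,T]$ only if their service time exceeds $x_0+d$. The law of their contribution $Y(t)$ therefore does not depend on $\theta$.

Let $A$ be the process of long arrivals in $(t_0,T]$, and $D$ the process of long departures in $(t_0,T']$. For $M>T'-t_0$ these are independent Poisson processes of rate $\lambda_0$. The number of long customers present at $t_0$ is $Z+D(t_0,T']$, where $Z$ is an independent Poisson variable with mean $\lambda_0(M-T'+t_0)$.

If $p<1$, the total variation distance between the laws of $Z$ and $Z+1$ tends to zero as $M\to\infty$. Hence replacing $Z+D(t_0,T']$ by $Z$ changes the risk by $o(1)$, uniformly in $\theta$. It suffices to prove the bound in the model
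$$X(t)=Y(t)+Z+N\{\tau\le t<y\}+A(t_0,t]-D(t_0,t],\qquad0\le t\le T, \tag{6}$$
whose five components are independent. The procedure is extended arbitrarily to negative observations. If $p=1$, omit everything involving $Z$, $A$ and $D$.

$2^0$. *Two scores.* Write the estimator as $F(N,A,D)$, suppressing $Y$, $Z$ and the seed. Differentiating the likelihood of $N$ gives $\frac d{d\theta}\mathrm EF=\mathrm EFS_1$, where
$$S_1=\sum_{(\tau,y)\in N}\frac{h(y-\tau)}{g_\theta(y-\tau)}.$$
We claim that the same identity holds with
$$S_2=\frac\lambda{\lambda_0^2}\iint h(y-\tau)\,[A(d\tau)-\lambda_0d\tau]\,D(dy).$$
Here and below $\tau$ ranges over $(t_0,T]$. By the Mecke formula,
$$\mathrm EFS_1=\lambda\iint h(y-\tau)\,\mathrm EF(N+(\tau,y),A,D)\,d\tau\,dy,$$
$$\mathrm EFS_2=\lambda\iint h(y-\tau)\,\mathrm E\big[F(N,A+\tau,D+y)-F(N,A,D+y)\big]\,d\tau\,dy.$$
By (6), an extra customer cannot be distinguished from an unrelated arrival and departure:
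$$F(N+(\tau,y),A,D)=F(N,A+\tau,D+y).$$
Consequently
$$\mathrm EFS_1-\mathrm EFS_2=\lambda\int[U(y-t_0)-U(y-T)]\,\mathrm EF(N,A,D+y)\,dy.$$
The two translates of $U$ are supported in $(t_0,0)$ and $(T,T')$. On each of these intervals the expectation is constant in $y$, because all looks lie in $[0,T]$. Since $\int U=0$, the claim follows.

$3^0$. *Conditioning.* Let $V_k=(t_{k-1},t_k]$ for $k=1,\dots,n$, ignoring empty cells. Let $\Pi_k$ be the set of departure epochs of those customers of $N$ who arrive in $V_k$. Let $\mathcal F_k$ be generated by the seed, $Y$, $Z$, $D$ and $(A(V_j),\Pi_j)_{j\le k}$. By induction, $X(t_k)$ and $t_{k+1}$ are $\mathcal F_k$-measurable. In particular, $F$ is $\mathcal F_n$-measurable.

Put $h_k(y)=\int_{V_k}h(y-\tau)\,d\tau$, and let $g_k(y)$ be the mass of $y-V_k$ under $G^0+\theta U$. The design is sequential, so $V_k$ is determined at the stopping time $t_{k-1}$. By the strong Markov property, $A(V_k)$ and $\Pi_k$ are independent given $\mathcal F_{k-1}$. The first is Poisson with mean $\lambda_0|V_k|$, and the second is a Poisson process with intensity $\lambda g_k$.

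All later data depend on the arrivals in $V_k$ only through $(A(V_k),\Pi_k)$. Hence, given $\mathcal F_n$:

- the points of $A$ in $V_k$ are uniformly distributed;
- the service time belonging to $y\in\Pi_k$ has the law $G^0+\theta U$ conditioned on $y-V_k$;
- the arrivals after $t_n$ keep their Poisson law.

It follows that
$$\bar S_1:=\mathrm E[S_1|\mathcal F_n]=\sum_k\sum_{y\in\Pi_k}\frac{h_k(y)}{g_k(y)},$$
$$\bar S_2:=\mathrm E[S_2|\mathcal F_n]=\frac\lambda{\lambda_0^2}\sum_k\Big(\frac{A(V_k)}{|V_k|}-\lambda_0\Big)\int h_k\,dD.$$
Since $\int h_k=0$, both are sums of martingale differences. They are orthogonal by the conditional independence of $A(V_k)$ and $\Pi_k$.

$4^0$. *Variances.* We have
$$\|h_k\|_2^2\le B^2\min(|V_k|,w).$$
For $|V_k|\le w$ this follows from Plancherel's theorem. For $|V_k|\ge w$, the norm of $h_k=U(\cdot-t_{k-1})-U(\cdot-t_k)$ does not depend on $|V_k|$.

If $h_k(y)\ne0$, then $y-V_k$ meets the support of $h$, so $g_k(y)\ge b\min(|V_k|,w)$. Thus
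$$\mathrm E\bar S_1^2=\lambda\sum_k\mathrm E\int h_k^2/g_k\le nB^2\lambda/b.$$

The cell $V_k$ depends on $D$ only through its history up to $t_{k-1}$, while $h_k$ vanishes before $t_{k-1}$ and integrates to zero. The strong Markov property of $D$ gives
$$\mathrm E\bar S_2^2=\frac{\lambda^2}{\lambda_0^3}\sum_k\mathrm E\frac{(\int h_k\,dD)^2}{|V_k|}=\frac{\lambda^2}{\lambda_0^2}\sum_k\mathrm E\frac{\|h_k\|_2^2}{|V_k|}\le\frac{nB^2}{(1-p)^2}.$$

Let $S$ be the convex combination of $\bar S_1$ and $\bar S_2$ with weights proportional to $b/\lambda$ and $(1-p)^2$. Then $\frac d{d\theta}\mathrm EF=\mathrm EFS$, and $\mathrm ES^2\le nB^2/[(1-p)^2+b/\lambda]$. Now apply (5). ∎

Next we construct a perturbation for which $U(x_0)$ is large while $B$ stays bounded. Let $\chi$ be smooth and supported in $[-1/4,1/4]$, with $\int\chi=0$ and $\int\chi^2=1$. Put $\phi=\chi*\chi(-\cdot)$. Then $\phi$ is even, $\phi(0)=1$, $\int\phi=0$, $0\le\widehat\phi(u)\le Cu^2$ and $\int_0^\infty\widehat\phi=\pi$.

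For $0<\varepsilon<w$ define
$$U(x)=\int_\varepsilon^w\phi\Big(\frac{x-x_0}s\Big)\frac{ds}s. \tag{7}$$
Then $\int U=0$, $U'(x_0)=0$, and
$$U(x_0)=\log\frac w\varepsilon,\qquad|\widehat h(\omega)|=\int_{\varepsilon|\omega|}^{w|\omega|}\widehat\phi(u)\,du\le\min(\pi,C|\omega|^3). \tag{8}$$
By scaling, $|h|\le C/\varepsilon$, and the $\beta$-Hölder constant of $U$ is at most $C\int_\varepsilon^ws^{-\beta-1}ds\le C\varepsilon^{-\beta}$.

#### 7.3.2 Lower bounds in Theorems 1 and 2

$1^0$. *The case $\beta\ge1$.* Let $G^0$ have constant density $b_0$ on $I_w$ and no other mass, so that $p=4wb_0\le1$. If $\beta>1$ take $w=d/2$, and if $\beta=1$ take $b_0<L$. Fix $b\in(0,b_0)$ and use (7) with
$$\varepsilon=(n^{-1}\log n)^{1/(2\beta)},\qquad\theta_*=\kappa\varepsilon^\beta.$$
Both $|\theta h|$ and the Hölder constant of $\theta U$ are at most $C\kappa$. For a small fixed $\kappa$ we therefore have $g_\theta\ge b$ and $G_{\theta,M}\in\mathscr H^\circ$.

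Moreover $B=\pi$, $\theta_*^{-2}=o(n)$ and $U(x_0)\sim(\log n)/(2\beta)$. By Lemma 1, the maximal risk over this family is at least
$$(1+o(1))\,\frac{\sqrt{(1-4wb_0)^2+b/\lambda}}{2\pi\beta}\,\frac{\log n}{\sqrt n}.$$
If $\beta>1$, every member of the family has $v(G)=1+b_0/\lambda$, and we let $b_0\to0$. If $\beta=1$, we let $w\to0$ and $b,b_0\to L$. This proves the lower bound of Theorem 2, and that of Theorem 1 for $\beta\ge1$.

$2^0$. *The case $\beta<1$.* Take $w=n^{-1/(\beta+1)}$, $U(x)=\phi((x-x_0)/w)$ and $B=\|\phi'\|_1$. Let $G^0$ have density $2b$ on $I_w$, where $b=Lw^{\beta-1}/12$. Put $\theta_*=bw/\|\phi'\|_\infty$.

Then $b\le g_\theta\le3b$ on $I_w$, so the Hölder constant is at most $3b(4w)^{1-\beta}\le L$. Again $G_{\theta,M}\in\mathscr H^\circ$. Lemma 1 bounds the squared risk from below by
$$c\,(nw^{1-\beta}+w^{-2\beta})^{-1}\asymp\varphi_n^2.$$

$3^0$. *The moment restriction.* In both cases, complete $G^0$ to a probability distribution by an atom close to zero. In $1^0$ also take $b_0$ small. For large $n$ the second moments are then at most $K$. Lemma 1 with $p=1$ gives the same orders. ∎

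#### 7.3.3 Proof of Proposition 3

Let $w=c\min(\delta,1)$ with $c$ small. The interval $[x_0-w/2,x_0+w/2]$ contains at most one multiple of $\delta$. Write it as $x_0+wu_0$, with $u_0=0$ if there is none. Let $\chi_0$ be smooth, supported in $[-1/2,1/2]$ and equal to one near zero. Put
$$r(x_0+wu)=\kappa w^{\beta+1}(u-u_0)\chi_0(u).$$

If $\beta\ge1$, let $G_0$ have a small constant density on $I$. If $\beta<1$, let it have density $Lw^{\beta-1}/2$ on $[x_0-w/2,x_0+w/2]$. Place the remaining mass outside $I$. For small $\kappa$, both $G_0$ and $G_1=G_0+r'$ belong to $\mathscr H$, and $G_1(x_0)-G_0(x_0)=\kappa w^\beta$.

The two covariance functions differ by $\lambda r$, which vanishes at all multiples of $\delta$. By Proposition 1(iii) of Goldenshluger (2015), the law of the grid sample depends only on the values $R(k\delta)$. The two laws coincide, so the risk is at least $c\min(\delta,1)^\beta$.

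On the other hand, fix $G^0$, $U$ and $\theta_*$ as in Lemma 1, with $p=1$, $U(x_0)\ne0$ and the family contained in $\mathscr H$. The score $S_1$ has variance at most $C(n\delta+1)$, so (5) bounds the risk from below by $c(n\delta+1)^{-1/2}$. The larger of the two bounds is at least $cn^{-\beta/(2\beta+1)}$. ∎

### 7.4 Proof of the upper bound in Theorem 2

Fix $\epsilon\in(0,1/4)$. In this subsection constants may depend on $\epsilon$.

$1^0$. *The kernel.* Let $\ell(u)=\log|(u+\frac12)/(u-\frac12)|$. This odd function is $\pi$ times the Hilbert transform of $\mathbf 1_{[-1/2,1/2]}$, so $\|\ell\|_2=\pi$.

Consider the odd, compactly supported step functions with dyadic rational jump points. Those whose moments of order at most $\lceil\beta\rceil$ vanish are dense in the odd part of $L_2$. Indeed, an odd $f\in L_2$ orthogonal to them acts on all the step functions considered as a linear combination of these moments. So $f$ is a polynomial, and hence zero.

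Approximating $\ell/\pi^2$ and rescaling, we obtain such a function $\psi$, with vanishing moments, for which
$$\int\psi\ell=1,\qquad\|\psi\|_2^2\le(1+\epsilon)/\pi^2.$$
Choose integers $q,H$ such that $\psi$ has its jumps in $q^{-1}\mathbb Z$ and its support in $[-H,H]$. Put
$$\Psi(u)=\int_{-1/2}^{1/2}\psi(u+s)\,ds,\qquad\Phi(u)=\Psi(u)/u.$$
Since $\Psi$ is odd, continuous and piecewise linear, $\Phi$ is Lipschitz with compact support.

By Fubini's theorem,
$$\int_{|u|>t}\Phi(u)\,du=\int\psi(u)\log\frac{|u+1/2|\vee t}{|u-1/2|\vee t}\,du.$$
The logarithm is dominated by $|\ell|$. Letting $t\to0$ gives $\int\Phi=1$. Also $\int u^j\Phi=\int u^{j-1}\Psi=0$ for $1\le j\le\lceil\beta\rceil$.

Hence, for small $\delta$, the function $\Gamma(\delta)=\int\Phi(u)G(x_0+\delta u)\,du$ satisfies
$$|\Gamma(\delta)-G(x_0)|\le C\delta^\beta,\qquad\Gamma'(\delta)=\int\Psi(u)g(x_0+\delta u)\,du. \tag{9}$$

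$2^0$. *A probe.* Fix an integer $r\ge1/\epsilon$. Let $\delta\le\delta_+$, where $\delta_+\le d/(r+H+1)$ is a small constant chosen below. Define the cells
$$V_k=\delta\,(k-\tfrac12,k+\tfrac12],\qquad1\le k\le r,$$
$$V_i'=x_0+\delta\,(\tfrac iq,\tfrac{i+1}q],\qquad-qH\le i<q(r+H).$$
Every $V_k$ precedes every $V_i'$, and $V_i'-V_k\subset I$. Put $\xi_k=\xi(V_k)$, $\eta_i=-\xi(V_i')$ and $m_{ki}=\nu(V_k\times V_i')$. Let $\psi_{ki}$ be the value of $\psi(\cdot-k)$ on $(i/q,(i+1)/q)$.

A probe returns the statistics
$$P=\sum_{k,i}\psi_{ki}\,\xi_k^\sharp\eta_i^\sharp,\qquad P_{ki}=\xi_k^\sharp\eta_i.$$
It first uses $r+1$ looks to find the $\xi_k$. If all the $\xi_k^\sharp$ vanish, so do the statistics. Otherwise it makes $q(r+2H)+1$ follow-up looks to find the $\eta_i$. A follow-up has probability at most $2\lambda r\delta_+$.

$3^0$. *The mean.* For each $k$ we have $\sum_i\psi_{ki}=0$, and $\mathrm E\eta_i^\sharp$ does not depend on $i$. Proposition 1(i) therefore gives
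$$\mathrm EP=\sum_{k,i}\psi_{ki}(m_{ki}+m_{ki}^2/2),\qquad\mathrm EP_{ki}=m_{ki}.$$
By (9),
$$\sum_i\psi_{ki}m_{ki}=\lambda\int_{V_k}\int\psi\Big(\frac{\tau+\sigma-x_0}\delta-k\Big)g(\sigma)\,d\sigma\,d\tau=\lambda\delta^2\Gamma'(\delta).$$
To remove the quadratic term, take a second, independent probe with the same $\delta$, and mark its statistics by a tilde. Put
$$W=P+\tilde P-\sum_{k,i}\psi_{ki}P_{ki}\tilde P_{ki}.$$
Then
$$\mathrm EW=2r\lambda\delta^2\Gamma'(\delta). \tag{10}$$

$4^0$. *The second moment.* Consider the two windows $\bigcup V_k$ and $\bigcup V_i'$. Let $N_1$, $N_2$, $N_3$ count the customers with an epoch in the first window only, the second only, and both. These are independent Poisson variables with means $O(\delta)$, $O(\delta)$ and $O(\delta^2)$.

We have $|P|\le C(N_1+N_2+N_3)^4$, and $P=0$ unless both windows contain an epoch. So the values of $(N_1,N_2,N_3)$ other than $(1,1,0)$ and $(0,0,1)$ contribute $O(\delta^3)$ to $\mathrm EP^2$.

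In these two cases $P$ is either zero or a single $\psi_{ki}$, where $V_k$ contains an arrival and $V_i'$ a departure. For given $k,i$, the two cases have probabilities at most $\lambda^2|V_k||V_i'|$ and $m_{ki}$, respectively. Let $g^*$ be the essential supremum of $g$ within distance $(r+H+1)\delta$ of $x_0$. Since $m_{ki}\le\lambda g^*|V_k||V_i'|$,
$$\mathrm EP^2\le(\lambda^2+\lambda g^*)\,r\delta^2\|\psi\|_2^2+C\delta^3.$$

The same argument gives $\mathrm EP_{ki}^2\le C\delta^2$, so the last sum in $W$ has $L_2$-norm $O(\delta^2)$. Also $|\mathrm EP|\le C\delta^2$. Finally, $1+g^*/\lambda\le v(G)+o(1)$ as $\delta\to0$, uniformly on $\mathscr H$. Thus, if $\delta_+$ is small enough,
$$\mathrm EW^2\le2(1+\epsilon)^2\,r\lambda^2\delta^2\,v(G)/\pi^2,\qquad\delta\le\delta_+. \tag{11}$$

$5^0$. *The estimator.* Let $\delta_-=n^{-1/(2\beta)}$ and $\Lambda=\log(\delta_+/\delta_-)$. Draw $\delta$ from the density $1/(\Lambda\delta)$ on $[\delta_-,\delta_+]$, and put $Z=\Lambda W/(2r\lambda\delta)$. By (10) and (11),
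$$\mathrm EZ=\Gamma(\delta_+)-\Gamma(\delta_-),\qquad\mathrm EZ^2\le\frac{(1+\epsilon)^2\Lambda^2v(G)}{2\pi^2r}.$$
Let $\bar Z$ be the average of $\lfloor(1-2\epsilon)n/(2r+2)\rfloor$ independent copies of $Z$.

Next, (1) and integration by parts give
$$\Gamma(\delta_+)=1+\frac1{2\lambda\delta_+}\int\Phi'(u)\,\mathrm E\,\xi((0,x_0+\delta_+u])^2\,du.$$
Drawing $u$ uniformly from $[-H-1,H+1]$ yields an unbiased estimator of $\Gamma(\delta_+)$ that uses two looks and has bounded variance. Let $\hat\Gamma$ be the average of $\lfloor\epsilon n/2\rfloor$ independent copies. Our estimator $\hat G$ is $\hat\Gamma-\bar Z$, truncated to $[0,1]$.

Each probe and each two-look experiment is run in its own window from Proposition 2, so the design is sequential. Apart from follow-ups, it uses at most $(1-\epsilon)n$ looks. Take $\delta_+$ so small that the expected number of follow-up looks is at most $\epsilon n/2$. By Hoeffding's inequality, independent copies then exceed the budget with probability at most $e^{-cn}$. In that event we stop and return zero.

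By (9), $|\Gamma(\delta_-)-G(x_0)|\le Cn^{-1/2}$. Altogether, uniformly on $\mathscr H$,
$$\mathrm E_G|\hat G-G(x_0)|^2\le(1+o(1))\,\frac{(1+\epsilon)^3}{1-2\epsilon}\,\frac{\Lambda^2v(G)}{\pi^2n}+\frac Cn.$$
Since $\Lambda\sim(\log n)/(2\beta)$, $v(G)\ge1$ and $\epsilon$ is arbitrary, Theorem 2 follows. ∎

### 7.5 Proof of Theorem 3

The statement on sequential designs was proved in Sections 7.2 and 7.3.2.

$1^0$. *A dyadic identity.* Consider the binary tree of intervals obtained by repeatedly halving $(0,x_0]$. For a node $V$, let $V_-$ and $V_+$ be its left and right halves. Put $V^*=V+x_0$ and
$$Z_V=-\xi(V_-)\,\xi(V_+^*).$$
The rectangles $V_-\times V_+^*$ partition the triangle $\{0<\tau<y-x_0\le x_0\}$. By Proposition 1(i), $\sum_V\mathrm EZ_V$ is the $\nu$-measure of this triangle:
$$\sum_V\mathrm EZ_V=\lambda x_0[1-G(x_0)]-[R(x_0)-R(2x_0)]. \tag{12}$$
The last bracket is the mean of $\frac12[\xi((0,2x_0])^2-\xi((0,x_0])^2]$, which needs three looks and has bounded variance. It remains to estimate the sum.

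Let $\mathcal N(V)$ be the number of arrival and departure epochs in $V$. Since the rectangles are disjoint,
$$\sum_{V'\subseteq V}|Z_{V'}|\le\mathcal N(V)\mathcal N(V^*). \tag{13}$$
Classify customers by whether they have one or two epochs in $V\cup V^*$. This gives $\mathcal N(V)+\mathcal N(V^*)=N_1+2N_2$, with $N_1$ and $N_2$ independent Poisson variables. For $G\in\mathscr H^\circ$,
$$\mathrm EN_1\le C|V|,\qquad\mathrm EN_2\le C|V|^{1+\alpha}. \tag{14}$$

$2^0$. *Bisection.* Call a node *live* if it is not the root and $\xi(V)\xi(V^*)\ne0$. For a live node put $W_V=0$. For any other node, let $W_V$ be the sum of $Z_{V'}$ over $V$ and the live descendants reached from $V$ through live nodes. Then $\sum_VW_V=\sum_VZ_V$.

Suppose $V$ is not the root and $W_V\ne0$. By (13), both $V$ and $V^*$ contain an epoch. One of them has zero increment, and so contains at least two. Thus (13) and (14) give
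$$\mathrm EW_V^2\le\mathrm E\big[(N_1+2N_2)^4\,\mathbf 1(N_1+2N_2\ge3)\big]\le C|V|^{2+\alpha}.$$
For the root, $\mathrm EW_V^2\le C$.

Draw a depth $j\ge0$ with probability $p_j\propto2^{-\alpha j/2}$, and then a uniformly distributed node $V$ of that depth. The variable $2^jW_V/p_j$ is unbiased for (12). Its second moment is at most $C\sum_j2^{-\alpha j}/p_j\le C$.

$3^0$. *The number of looks.* We compute $W_V$ by looking at the endpoints and midpoints of $V$ and $V^*$, and then bisecting live children recursively. This takes at most six looks, plus two for each live node in the tree.

At depth $j$ there are at most $\mathcal N((0,x_0])$ live nodes. By (14), the probability that there is any is at most $C2^{-\alpha j}$. By the Cauchy–Schwarz inequality, their number has $L_2$-norm at most $C2^{-\alpha j/4}$. Summing over $j$ shows that the number of looks has a bounded second moment.

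Using Proposition 2, average $\lfloor cn\rfloor$ replications with $c$ small. Solve (12) for $G(x_0)$ and truncate to $[0,1]$. By Chebyshev's inequality, the budget is exhausted with probability $O(1/n)$, in which case we return zero. The mean squared error is $O(1/n)$.

$4^0$. *The lower bound.* Let $G_0$ have a small constant density on $I$ and its remaining mass at $2x_0$. Put $G_1=G_0+n^{-1/2}U$, with $U$ as in (7) and $\varepsilon,w$ fixed. Both belong to $\mathscr H^\circ$ for large $n$.

Divide time into unit slots. Each value $X(t)$ is determined by the customers arriving in at most $C$ slots. Reveal the complete data of these slots at each look. The slots are independent, at most $Cn$ are revealed, and each contributes $O(1/n)$ to the Kullback–Leibler divergence. By the chain rule the total divergence is bounded. The two-point method (Tsybakov 2009, Chapter 2) gives a risk of at least $cn^{-1/2}$. ∎

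### 7.6 Proof of Theorem 4

$1^0$. *The upper bound.* Use the estimator of Section 4.1 with $2^J\asymp n^{1/(2\alpha)}$ and $n_j=\lfloor n/(4J+4)\rfloor$. Observe only the cells that enter the estimator, which takes at most $2n_j+C$ looks on grid $j$. By the Gaussian case of Proposition 1(ii), the bound (4) holds without the terms $\delta_j^{\alpha-1}$. The variance is $O(J^2/n)$, and the bias is $O(n^{-1/2})$.

$2^0$. *The lower bound.* A $\beta$-Hölder class with $\beta<1$ contains a Lipschitz class, so we may assume $\beta\ge1$. Take the family of Section 7.3.2, step $1^0$, with $M$ fixed. Since $\int U=0$, the mean of $X$ does not depend on $\theta$. The spectral density is
$$f_\theta(\omega)=\frac{2\lambda}{\omega^2}\int(1-\cos\omega\sigma)\,dG_{\theta,M}(\sigma)\ge c\,\frac{\min(1,\omega^2)}{\omega^2},$$
because $g_\theta\ge b$ on $I_w$. By (8), the function $\varrho=\partial_\theta f_\theta/f_\theta$ satisfies $|\varrho|\le C_0$, with $C_0$ independent of $n$ and $\theta$.

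We may assume that the times $t_k$ are distinct. Apply the Gram–Schmidt procedure to $e^{i\omega t_1},\dots,e^{i\omega t_n}$ in $L_2(f_\theta\,d\omega/2\pi)$, obtaining $u_1,\dots,u_n$. Each $u_k$ is determined by the history $\mathcal F_{k-1}$ before the $k$th look. Given $\mathcal F_{k-1}$, the standardized innovation $\zeta_k$ of $X(t_k)$ is standard normal. Hence $Y_k=\sum_{j\le k}\zeta_ju_j$ is a martingale.

Given the seed, the likelihood is the Gaussian density at the realized times. Its score is
$$S=\sum_k\Big[\zeta_k\langle\varrho Y_{k-1},u_k\rangle+\tfrac12(\zeta_k^2-1)\langle\varrho u_k,u_k\rangle\Big].$$
We have $\langle\varrho Y_{k-1},u_k\rangle=\mathrm E[\langle\varrho Y_n,u_k\rangle\mid\mathcal F_{k-1}]$. The inequalities of Jensen and Bessel therefore give
$$\mathrm ES^2\le\mathrm E\|\varrho Y_n\|^2+\tfrac12C_0^2n\le\tfrac32C_0^2n.$$
Since $U(x_0)\asymp\log n$ and $\theta_*^{-2}=o(n)$, inequality (5) completes the proof. ∎
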